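# Smooth Data for Which Score Mixing Approaches Every Law on a Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study diffusion samplers driven by the mixed score $\lambda\nabla\log u_1+(1-\lambda)\nabla\log u_2$, where $u_1,u_2$ are heat flows of compactly supported measures. These samplers are known to converge as $t\to0^+$ for finite datasets. We show that for smooth data they need not converge, even in law. In every dimension $d\ge3$ we construct a smooth strongly convex body, arbitrarily close to the unit ball, and mix its uniform measure with a point mass. For every $\lambda>1$ and every absolutely continuous initial law, with or without sampling noise, almost no trajectory converges, and the law of the sample accumulates at *every* probability measure on a sphere of dimension $d-2$. For any fixed $\lambda_0\in(0,1)$, a smooth hypersurface has the same property for all $\lambda\in[\lambda_0,1)$. In the deterministic case, no such example is analytic: for subanalytic supports with a lower mass bound, every trajectory has finite length and converges at least like a negative power of $\log(1/t)$. Semialgebraic examples show that this power can be arbitrarily small.

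## 1 Introduction

### 1.1 Background and motivation

A diffusion model produces a sample by integrating a differential equation from a noise level $t=T$ toward $t=0$. The integration is stopped at a small positive time, on the understanding that its exact value does not matter. For a single exact score this is justified. For any compactly supported data, almost every deterministic trajectory converges, and with Gaussian initialization the generated laws converge at rate $\sqrt t$ [12, Thms. 3.1 and 3.7].

Guidance [10] replaces the score by a combination
$$s=\lambda\nabla\log u_1+(1-\lambda)\nabla\log u_2 .$$
Following Liu and Zuazua [13], we speak of the mixture-of-experts (MoE) regime when $0\le\lambda\le1$ and of the classifier-free guidance (CFG) regime when $\lambda>1$, whether or not the two data laws are related. They showed that the small-time dynamics is governed by the potential
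$$\Phi_\lambda=\lambda d_1^2+(1-\lambda)d_2^2,$$
where $d_i$ is the distance to the support of the $i$-th law. Their convergence theorems concern finite supports. They ask for an extension to continuous data and suggest prox-regularity as a possible hypothesis [13, Sec. 9.3]. This leads to our question:

*If both datasets are smooth, does a mixed-score sampler have a limit, at least in law?*

The answer is no. Our results are the following.

- **Smooth data.** For $d\ge3$, we mix a point mass with the uniform measure on a suitable smooth convex body ($\lambda>1$) or hypersurface ($\lambda_0\le\lambda<1$). From any absolutely continuous initial law, almost every trajectory accumulates on a whole $(d-2)$-sphere. Every probability measure on that sphere is a limit of generated laws along some sequence of stopping times. The same data work for the ODE and for all noise strengths (Theorem 3.1).
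- **Subanalytic data.** If the supports are subanalytic and satisfy the lower mass bound of [13], then for every $\lambda\ge0$ every deterministic trajectory has finite length. It converges at least like a negative power of $\log(1/t)$ (Theorem 3.5).
- **A lower bound on the rate.** For $d\ge3$, that power can be arbitrarily small for semialgebraic data, almost surely and in both regimes (Proposition 3.6).

The mechanism of the first example is as follows. For a nearly round body, the angular part of the sampler is approximately a gradient flow for the support function, with speed proportional to $|\lambda-1|$. We design this function so that its gradient lines undergo a prescribed sequence of diffeomorphisms as they approach the equator. Between two consecutive ones, almost all trajectories wait for a very long time. Choosing the stopping time therefore amounts to choosing a diffeomorphism to apply to a fixed random variable. A separate argument shows that this variable has no atoms, so its images approximate any law.

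### 1.2 Related work

Terminal convergence for one score is studied in [19, 12]. When the first law is a conditional component of the second, guided samples are known to approach the conditional support under suitable hypotheses [3, 7]. Our examples are not of that form.

Nonconvergent trajectories of smooth gradient flows are classical [16, pp. 13–14]. The closest example is due to Siefring [18, Thm. 4.1]: a function on a cylinder all of whose nonconstant gradient lines accumulate on a circle, for every metric. Those results concern individual orbits of a freely chosen autonomous system. Here the field must come from two heat flows, it depends on time, noise may be present, and we determine all limiting laws. The superposition of ever smaller perturbations acting on ever longer time scales is in the spirit of Anosov and Katok [2]. For the generation of diffeomorphisms by compositions of gradient-type maps, see [1].

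The positive result uses the Łojasiewicz method in the form given by Kurdyka [11], with ideas from its nonsmooth [5, 6] and asymptotically autonomous [8] variants.

**Relation to the work of Liu and Zuazua.** The strongest results we know for mixed scores are in [14], which goes beyond [13]. For compact supports, with a mass bound when $\lambda>1$, all accumulation points of a trajectory are equilibria lying on one level of $\Phi_\lambda$. For finite supports the trajectory converges. Both statements hold for the ODE and, almost surely, for the SDE [14, Thms. 2.3, 2.5 and 3.3]. They do not decide whether a limit exists for continuous data. Theorem 3.1 shows that localization cannot be upgraded to convergence for $C^\infty$ data. Theorem 3.5 extends deterministic convergence from finite to subanalytic supports. The entropy identity (2.4) and the separate chain rule for each squared distance are also used in [14].

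### 1.3 Organization of the paper

Section 2 fixes the setting and Section 3 states the results. Section 4 reduces the sampler to a system on the sphere. Section 5 constructs the data, and Section 6 proves Theorem 3.1. Section 7 treats subanalytic supports. Section 8 lists some remaining questions.

## 2 Problem setting: mixed scores and nearly round data

### 2.1 Generation dynamics

Let $u_{0,1},u_{0,2}$ be probability measures on $\mathbb R^d$ with compact supports $A_1,A_2$. Let $u_1,u_2$ be their heat flows, and set $d_i=\operatorname{dist}(\cdot,A_i)$. Denote by $\nu_i^{x,t}$ the probability measure proportional to $e^{-|x-a|^2/4t}u_{0,i}(da)$, and by $m_i(x,t)$ its mean. Then
$$\nabla\log u_i=\frac{m_i-x}{2t},\qquad Dm_i=\frac{\operatorname{Cov}(\nu_i^{x,t})}{2t}.\tag{2.1}$$

Fix $T>0$ and a noise strength $\varepsilon\ge0$, and put $\beta=(1+\varepsilon)/2$. Throughout, $t=e^{-\tau}$. The generation process of [13] is $X_t=Y_\tau$, $0<t\le T$, where
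$$dY_\tau=b(Y_\tau,\tau)\,d\tau+\sqrt{2\varepsilon}\,e^{-\tau/2}dW_\tau,\qquad b=\beta\big(\lambda m_1+(1-\lambda)m_2-x\big).\tag{2.2}$$
The *seed* $X_T$ is independent of the Brownian motion $W$. We write $\omega(X)$ for the set of accumulation points of $X_t$ as $t\to0^+$.

We treat the noise pathwise. The process $N_\tau=-\sqrt{2\varepsilon}\int_\tau^\infty e^{-\sigma/2}dW_\sigma$ is a multiple of a Brownian motion in the variable $t$. Hence $N_\tau=O(e^{-\tau/3})$ almost surely, and we consider only such noise paths. The difference $Z=Y-N$ solves
$$\dot Z_\tau=b(Z_\tau+N_\tau,\tau).\tag{2.3}$$
For a fixed noise path, the maps $X_T\mapsto Z_\tau$ are diffeomorphisms of $\mathbb R^d$. Since the $m_i$ are bounded, trajectories issued from a bounded set of seeds are uniformly bounded.

### 2.2 Rescaled potentials

Set
$$F_i(x,t)=-4t\log\int e^{-|x-a|^2/4t}\,u_{0,i}(da),\qquad F=\lambda F_1+(1-\lambda)F_2 .$$
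Then $b=-\frac\beta2\nabla F$, and differentiation gives
$$t\,\partial_tF_i=F_i-\int|x-a|^2d\nu_i^{x,t}=4t\,\mathrm{KL}(\nu_i^{x,t}\,\|\,u_{0,i})\ge0.\tag{2.4}$$

We use the mass condition of [13].

**Assumption A.** There are $c>0$ and $\alpha\ge0$ such that $u_{0,i}(B(a,\varrho))\ge c\varrho^\alpha$ for $i=1,2$, all $a\in A_i$ and all $\varrho\in(0,1]$.

Under this assumption, for $x$ in a bounded set and $t\le1$,
$$d_i(x)^2\le\int|x-a|^2d\nu_i^{x,t}\le F_i(x,t)\le d_i(x)^2+C\sqrt t.\tag{2.5}$$
The middle inequality is (2.4). The last one follows by integrating only over a ball of radius $\sqrt t$ around a nearest point.

If $A_i$ is convex with projection $\Pi_i$, then $|a-\Pi_i(x)|^2\le|x-a|^2-d_i(x)^2$ on $A_i$. In that case (2.5) gives
$$|m_i(x,t)-\Pi_i(x)|\le Ct^{1/4}.\tag{2.6}$$

### 2.3 A convex body and a point

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, $d\ge3$, with poles $\pm e_d$ and equator $E=\{n\in\mathbb S:n_d=0\}$. For functions on $\mathbb S$, the symbols $\nabla$ and $\nabla^2$ denote the Riemannian gradient and Hessian.

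We recall a standard fact [17, Sec. 2.5]. If $h\in C^\infty(\mathbb S)$ and $\nabla^2h+hI$ is positive definite, then
$$K_h=\{x: x\cdot n\le h(n)\text{ for all }n\in\mathbb S\}$$
is a smooth convex body of positive curvature with support function $h$. Its boundary is parametrized by the outer normal through $a(n)=h(n)n+\nabla h(n)$.

**Definition 2.1 (Profiles and associated data).** Fix $\lambda_0\in(0,1)$ and let $\eta=\lambda_0/100$. A *profile* is a function $g\in C^\infty(\mathbb S)$ with $0\le g\le\eta$ and $|\nabla g|,\|\nabla^2g\|\le\eta$. The associated data are $u_{0,2}=\delta_0$ together with one of the following.

- **CFG case.** $\lambda>1$, $h=1-g$, and $u_{0,1}$ is normalized Lebesgue measure on $K_h$.
- **MoE case.** $\lambda_0\le\lambda<1$, $h=1+g$, and $u_{0,1}$ is normalized surface measure on $\partial K_h$.

In each case the data satisfy Assumption A and do not depend on the value of $\lambda$.

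## 3 Main results: universality and its limits

### 3.1 Smooth data

**Theorem 3.1 (Every law is a limit law).** *Let $d\ge3$ and $\lambda_0\in(0,1)$. There exist a profile $g$ vanishing exactly on $E$, times $t_k\downarrow0$, and diffeomorphisms $H_k$ of $E$ with the following properties. In both cases of Definition 2.1, for every $T>0$, every $\varepsilon\ge0$ and every absolutely continuous law of the seed:*

1. ***Trajectories.*** *Almost surely, $\omega(X)=\lambda E$.*
2. ***Laws.*** *The weak accumulation points of the law of $X_t$ as $t\to0^+$ are exactly the probability measures on $\lambda E$.*
3. ***Representation.*** *There is an $E$-valued random variable $\Theta$ without atoms such that $X_{t_k}-\lambda H_k(\Theta)\to0$ almost surely.*

*Moreover, $g$ can be chosen in any $C^\infty$-neighborhood of $0$.*

*Proof.* See Section 6. □

In particular, the first $d-2$ coordinates of $X_t/\lambda$ approximate any prescribed law on the unit ball of $\mathbb R^{d-2}$ at suitable, arbitrarily small stopping times.

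**Remark 3.2 (Hypotheses that do not suffice).** The supports in Theorem 3.1 are prox-regular, and in the CFG case both laws are log-concave. Since
$$\Phi_\lambda(x)=\min_{a\in A_1}\big(|x-\lambda a|^2+\lambda(1-\lambda)|a|^2\big),$$
the set of global minimizers of $\Phi_\lambda$ is exactly $\lambda E$. The potential is $C^\infty$ near this set (Section 4.1). So the failure involves neither interfaces nor non-minimizing critical points, and the criterion of [13, Thm. 3.18] does not extend to smooth data.

**Remark 3.3 (The MoE example cannot be convex).** Let $0\le\lambda\le1$, let both supports be convex, and let Assumption A hold. Then $\Phi_\lambda$ is convex with Lipschitz gradient. By (2.3) and (2.6), each minimizer $x^*$ satisfies
$$\tfrac{d}{d\tau}|Z_\tau-x^*|^2\le-\beta\big(\Phi_\lambda(Z_\tau)-\min\Phi_\lambda\big)+Ce^{-\tau/4}.$$
Thus the distance to each minimizer has a limit, and some accumulation point is a minimizer. Hence the trajectory converges.

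**Remark 3.4 (Time scales).** Our numbers $1/t_k$ grow at least like a tower of exponentials. The example limits what can be proved about the endpoint and is not a prediction about practical samplers. Some slowness is unavoidable. For $\varepsilon=0$ one has $\int^\infty|\dot Y_\tau|^2d\tau<\infty$ [14, Thm. 2.3], so the length traveled down to time $t$ is $o(\sqrt{\log(1/t)})$.

### 3.2 Subanalytic data

Compact subanalytic sets include finite sets, polytopes, compact semialgebraic sets, compact real-analytic submanifolds, and finite unions of these.

**Theorem 3.5 (Convergence for subanalytic supports).** *Let $d\ge1$, let $A_1,A_2$ be compact and subanalytic, and let Assumption A hold. Let $\lambda\ge0$ and $\varepsilon=0$. For every seed, the trajectory has finite length and a limit $x^*$. There are $C,\kappa>0$ such that, for small $t$,*
$$|X_t-x^*|\le C\big(\log(1/t)\big)^{-\kappa}.$$

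**Proposition 3.6 (The logarithmic rate cannot be improved).** *Let $d\ge3$ and $\lambda_0\in(0,1)$. For every integer $j\ge2$ there is a polynomial profile, whose associated supports are therefore semialgebraic, with the following property. In both cases of Definition 2.1, for every $T>0$, $\varepsilon\ge0$ and absolutely continuous law of the seed, almost surely*
$$\liminf_{t\to0^+}\ \big(\log(1/t)\big)^{1/(2j-2)}\operatorname{dist}\big(X_t,\omega(X)\big)>0 .$$

*Proof.* Both statements are proved in Section 7. □

## 4 Reduction to a flow on the sphere

In this section $g$ is any profile, the data are those of Definition 2.1, and the seed has an absolutely continuous law. We write $m=m_1$. Note that $m_2=0$. By Fubini's theorem, an event has probability zero if, for almost every noise path, the corresponding seeds form a Lebesgue-null set.

### 4.1 Normal coordinates

Define
$$r(x)=1+\max_{n\in\mathbb S}\big(x\cdot n-h(n)\big).$$
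Then $r-1$ is the signed distance to $\partial K_h$, and $\big|r(x)-|x|\big|\le\eta$. For $r_0>2\eta$, the level set $\{r=r_0\}$ is the boundary of the smooth body $K_{h+r_0-1}$. Hence the formula
$$x=a(n)+(r-1)n\tag{4.1}$$
defines a bijection from $(2\eta,\infty)\times\mathbb S$ onto $\{r>2\eta\}$. It is a diffeomorphism, because
$$dx=n\,dr+Q\,dn,\qquad Q=(r+h-1)I+\nabla^2h>0 .$$
In this region $\nabla r=n$, and $a(n)$ is the unique point of $\partial K_h$ nearest to $x$. This minimum is nondegenerate: the Hessian of $n'\mapsto|x-a(n')|^2$ at $n$ is $2(\nabla^2h+hI)Q$.

Set $\Omega=\{r>2\eta\}$ in the MoE case and $\Omega=\{r>1\}$ in the CFG case.

**Lemma 4.1 (Laplace expansion).** *On compact subsets of $\Omega$, one has $m(x,t)=a(n(x))+O(t)$ in the $C^1$ norm with respect to $x$.*

*Proof.* We work near a point of $\Omega$. By the Morse lemma with parameters, there are local coordinates $w\in\mathbb R^{d-1}$ on $\partial K_h$, depending smoothly on $x$, in which $|x-a|^2=d_1(x)^2+|w|^2$. In the CFG case, $|x-a|^2$ also has positive derivative along the inner normal. Taking its increment $v\ge0$ along that normal as a last coordinate on $K_h$, we get $|x-a|^2=d_1(x)^2+|w|^2+v$.

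Insert a cutoff around the nearest point, and substitute $w=\sqrt t\,w'$ and $v=tv'$. This gives
$$\int e^{-|x-a|^2/4t}u_{0,1}(da)=t^{(d\mp1)/2}\,e^{-d_1(x)^2/4t}\,B(x,t),$$
with the upper sign in the MoE case. The factor $B$ is bounded below by a positive constant, and all its $x$-derivatives are bounded as $t\to0^+$. Indeed, the localized part is the integral of a smooth amplitude against a fixed integrable weight, and the rest is $O(e^{-c/t})$ with all its derivatives. By (2.1),
$$m=x-\tfrac12\nabla d_1^2+2t\nabla\log B=a(n)+2t\nabla\log B.\qquad\square$$

### 4.2 Escape from the center

Put $\gamma=\beta|\lambda-1|$ and $R(n)=\lambda-|\lambda-1|\,g(n)$. In the coordinates (4.1),
$$\beta\big(\lambda a(n)-x\big)=\beta\big(R(n)-r\big)n-\gamma\nabla g(n).\tag{4.2}$$
We have $\min R>1$ in the CFG case and $\min R\ge99\eta$ in the MoE case. So we can fix $r_-\in[50\eta,\min R)$ and $r_+>\max R$ such that the shell $\Sigma=\{r_-\le r\le r_+\}$ lies in $\Omega$.

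By Lemma 4.1, on $\Sigma$ and for large $\tau$, equation (2.3) reads
$$\dot r=\beta\big(R(n)-r\big)+p(r,n,\tau),\qquad \dot n=-\gamma Q^{-1}\nabla g(n)+q(r,n,\tau).\tag{4.3}$$
The functions $p,q$ depend on the noise path but not on the seed, and they are $O(e^{-\tau/3})$ in $C^1(\Sigma)$.

**Lemma 4.2.** *Almost surely, $Z_\tau\in\Sigma$ for all large $\tau$.*

*Proof.* **Step 1: A dichotomy.** Suppose $r(Z_\tau)\ge3\eta$. By Lemma 4.1 in the MoE case, and by (2.6) in the CFG case, $\dot r=\beta(R(n)-r)+o(1)$. The only exception is the CFG case with $r\le1$, where
$$\dot r=\beta(\lambda-1)(r+h-1)+o(1).$$
Thus, at large times, $\dot r\ge c>0$ when $3\eta\le r\le r_-$, and $\dot r\le-c$ when $r\ge r_+$. Either $Z_\tau$ eventually stays in $\Sigma$, or eventually $r(Z_\tau)<3\eta$. In the second case,
$$|Y_\tau|\le5\eta\quad\text{for all large }\tau.\tag{4.4}$$

**Step 2: The Jacobian.** Let $\mathcal J_\tau$ be the Jacobian determinant of $X_T\mapsto Z_\tau$. Its integral over a bounded set of seeds is bounded in $\tau$. By Fatou's lemma, $\liminf\mathcal J_\tau<\infty$ almost surely. It therefore suffices to show that $\mathcal J_\tau\to\infty$ almost surely on the event (4.4). Liouville's formula gives
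$$\tfrac{d}{d\tau}\log\mathcal J_\tau=\beta\big(\lambda\operatorname{tr}Dm(Y_\tau,t)-d\big).\tag{4.5}$$

In the CFG case, on $\{|x|\le1/2\}$ the function $u_1$ differs from a positive constant by $O(e^{-c/t})$ in $C^2$. Hence $Dm\to I$ there, and (4.5) tends to $\beta(\lambda-1)d>0$.

In the MoE case, $F\ge0$, $\partial_tF\ge0$ by (2.4), and $\Delta F\le2d$ by (2.1). For each fixed seed, Itô's formula and localization give
$$\frac\beta2\,\mathbb E\int_{\log(1/T)}^\infty|\nabla F(Y_\tau,t)|^2d\tau\le F(X_T,T)+2d\varepsilon T .$$
If $|Y_\tau|\le5\eta$ and $|m|>1/2$, then $|\nabla F|=2|Y_\tau-\lambda m|\ge\lambda_0/2$. So on (4.4), almost surely, $|m|\le1/2$ outside a set of times of finite measure. Since $|a|\ge1$ on $\partial K_h$, at such times (2.1) gives $\operatorname{tr}Dm\ge\frac38e^\tau$. At all other times $\operatorname{tr}Dm\ge0$. Hence $\mathcal J_\tau\to\infty$. □

From now on, $(r_\tau,n_\tau)$ denote the coordinates of $Z_\tau$.

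### 4.3 An anti-concentration estimate

Where $g$ is flat to second order, the flow cannot contract angles at a fixed exponential rate. The proof uses an invariant cone, as in stable manifold theory.

**Lemma 4.3.** *Let $\Gamma$ be the equator or a pole, and suppose that $\nabla g$ and $\nabla^2g$ vanish on $\Gamma$. Let $\sigma_k\to\infty$, and let $D_k\subset\mathbb S$ be deterministic Borel sets of area $O(e^{-c\sigma_k})$ for some $c>0$. Then the event*
$$\operatorname{dist}(n_\tau,\Gamma)\to0\quad\text{and}\quad n_{\sigma_k}\in D_k\text{ for all large }k$$
*has probability zero. In particular, so does the event $\operatorname{dist}(n_\tau,\Gamma)=O(e^{-\tau/4})$.*

*Proof.* Fix a noise path and $0<\delta<\min\{\beta/4,\,c/(2d)\}$. The first derivatives of $R$ and of $Q^{-1}\nabla g$ vanish on $[r_-,r_+]\times\Gamma$. Let $U$ be a thin closed band or a small closed cap around $\Gamma$. Path distance and Euclidean distance in $U$ are comparable, with an absolute constant. So if $U$ is small and $\tau$ is large, both $\beta R+p$ and $-\gamma Q^{-1}\nabla g+q$ are $\delta$-Lipschitz on $[r_-,r_+]\times U$ for the distance $|r-r'|+|n-n'|$.

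For a large integer $\sigma$, let $\mathcal B$ be the set of states $(r,n)$ at time $\sigma$ whose trajectories stay in $[r_-,r_+]\times U$ and satisfy $n_{\sigma_k}\in D_k$ whenever $\sigma_k\ge\sigma$. Since the flow maps are diffeomorphisms, it suffices to show that each such $\mathcal B$ is null.

Take two trajectories starting in $\mathcal B$ with the same value of $r$. Put $u=|r_\tau-r'_\tau|$ and $v=|n_\tau-n'_\tau|$. By (4.3), almost everywhere,
$$\dot u\le-\beta u+\delta(u+v),\qquad \dot v\ge-\delta(u+v).$$
Whenever $u\ge v$, we get $\dot u-\dot v\le(4\delta-\beta)u\le0$. As $u(\sigma)=0$, it follows that $u\le v$ at all later times. Therefore
$$v(\tau)\ge e^{-2\delta(\tau-\sigma)}v(\sigma).$$
Each slice of $\mathcal B$ at fixed $r$ is thus the image of a subset of $D_k$ under a map with Lipschitz constant $e^{2\delta(\sigma_k-\sigma)}$. Its area is $O(e^{(2\delta(d-1)-c)\sigma_k})$, which tends to zero. Hence $\mathcal B$ is null.

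For the last assertion, take $\sigma_k=k$ and let $D_k$ be the $e^{-k/5}$-neighborhood of $\Gamma$. □

## 5 Construction of the profile

### 5.1 Zonal diffeomorphisms

Given $o\in E$, write the points of $E$ as $\theta=\cos\phi\;o+\sin\phi\;v$, with $\phi\in[0,\pi]$ and $v\in E$ orthogonal to $o$. A *zonal map* with center $o$ keeps $v$ and replaces $\phi$ by $\varphi(\phi)$, where $\varphi$ is a smooth diffeomorphism of $[0,\pi]$ equal to the identity near both endpoints. Let $G$ be the group of finite compositions of zonal maps.

**Lemma 5.1.** *The group $G$ is transitive on $E$. If $\nu$ is a probability measure on $E$ without atoms, then $\{H_\#\nu:H\in G\}$ is weakly dense among all probability measures on $E$.*

*Proof.* **Step 1: Moving finitely many points.** Let $x,x'\in E$ be at distance less than a small $\varrho$. Choose $o$ on the geodesic through them, at distance $\varrho$ from $x$, on the side opposite to $x'$. Some zonal map with center $o$, supported within distance $4\varrho$ of $x$, sends $x$ to $x'$.

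Consequently, the orbits of $G$ on $N$-tuples of distinct points are open, so each is a union of connected components. If $\dim E\ge2$, the space of such tuples is connected. If $E$ is a circle, tuples with the same cyclic order lie in the same component. The case $N=1$ gives transitivity.

**Step 2: Moving mass.** It suffices to approximate a finitely supported measure $\sum_j\pi_j\delta_{y_j}$. Let $\delta>0$. By the Vitali covering theorem for Radon measures [15, Thm. 2.8], there are disjoint small closed balls $B_1,\dots,B_N$, each of mass less than $\delta$, with total mass greater than $1-\delta$. Let $x_i$ be their centers. On the circle, number both the $x_i$ and the $y_j$ in cyclic order.

Split the indices into consecutive blocks so that the balls of the $j$-th block have total mass at least $\pi_j-\delta$. By Step 1, some $H\in G$ sends every center in the $j$-th block within $\delta$ of $y_j$. Now precompose $H$ with zonal maps, supported in disjoint slightly larger balls, that shrink each $B_i$ close enough to $x_i$. The resulting image of $\nu$ gives mass at least $\pi_j-\delta$ to the $2\delta$-neighborhood of $y_j$. Let $\delta\to0$. □

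The group $G$ is separable for the uniform distance. We fix a sequence $(H_k)_{k\ge1}$ in $G$, with $H_1=\mathrm{id}$, every tail of which is uniformly dense in $G$.

### 5.2 Gradient lines with prescribed endpoints

Away from the poles, write $n=\cos z\;\theta+\sin z\;e_d$, with latitude $z\in(-\pi/2,\pi/2)$ and longitude $\theta\in E$.

**Lemma 5.2.** *Let $P$ be a zonal map and let $0<z_-<z_+<\pi/2$. On the band $\{z_-\le z\le z_+\}$ there are a smooth function $f$ with values in $[z_-,z_+]$ and a smooth map $\ell$ with values in $E$ such that:*

1. *$\nabla f\ne0$ and $D\ell\,\nabla f=0$;*
2. *$f=z$ near both boundary components;*
3. *$\ell=\theta$ near $z=z_+$, and $\ell=P(\theta)$ near $z=z_-$.*

*Proof.* Let $o$ and $\varphi$ define $P$. Give the rectangle $[0,\pi]\times[z_-,z_+]$ the metric $\cos^2\!z\,d\phi^2+dz^2$. Choose a smooth $\zeta(z)\in[0,1]$ equal to $1$ near $z_+$ and to $0$ near $z_-$, and set
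$$\xi(\phi,z)=\zeta(z)\,\phi+(1-\zeta(z))\,\varphi(\phi).$$
Then $\partial_\phi\xi>0$ everywhere, and $\partial_z\xi=0$ near the boundary. Also $\xi=0$ on the side $\phi=0$ and $\xi=\pi$ on the side $\phi=\pi$.

The field $V=\nabla\xi/|\nabla\xi|^2$ increases $\xi$ at unit speed, and is parallel to $\partial_\phi$ near the boundary. Hence $(\sigma,y)\mapsto\exp(\sigma V)(0,y)$ is a diffeomorphism of the rectangle. Let $f$ be the second component of its inverse. Then $\nabla f\ne0$ and $\nabla f\cdot\nabla\xi=0$. Moreover, $f=z$ near $z=z_\pm$, and $f$ is independent of $\phi$ near $\phi=0$ and $\phi=\pi$.

Regard $f$ as a function on the band that does not depend on $v$, and put $\ell=\cos\xi\;o+\sin\xi\;v$. Both are smooth, since $f$ depends only on $z$ and $\ell=\theta$ near $\phi\in\{0,\pi\}$. The metric of the band is $dz^2+\cos^2\!z\,(d\phi^2+\sin^2\!\phi\,dv^2)$. So $\nabla f$ annihilates both $v$ and $\xi$, and hence $\ell$. □

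For $k\ge1$, put
$$w_k=8^{-k},\qquad I_k=[w_k,4w_k],\qquad J_k=[4w_{k+1},w_k].$$
Write $H_{k+1}^{-1}=H_k^{-1}P_1\cdots P_N$ with zonal maps $P_i$, and divide $J_k$ into $N$ intervals numbered from the top. On the $i$-th band apply Lemma 5.2 to $P_i$, and compose the resulting $\ell$ on the left with $H_k^{-1}P_1\cdots P_{i-1}$. Complete the definition by
$$f=z,\ \ \ell=H_k^{-1}(\theta)\quad\text{for }z\in I_k,\qquad\qquad f=z,\ \ \ell=\theta\quad\text{for }z\ge w_1.\tag{5.1}$$

We obtain smooth maps $f,\ell$ on $\{0<z<\pi/2\}$ with $\nabla f\ne0$ and $D\ell\,\nabla f=0$. Moreover, $f\in J_k$ when $z\in J_k$. Thus $\ell$ labels the gradient lines of $f$, and the line with label $\Theta$ crosses the band $\{z\in I_k\}$ at longitude $H_k(\Theta)$.

### 5.3 Choice of the time scales

Choose smooth functions $\psi_k\ge0$, $k\ge0$, with $\sum_k\psi_k=1$ on $(0,1]$. For $k\ge1$, we require $\psi_k$ to be supported in $[2w_{k+1},3w_k]$. We require $\psi_0$ to vanish on $[0,2w_1]$, to be positive on $[1,\pi/2)$, and to equal $(\pi/2-z)^3$ near $\pi/2$. Define
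$$g_k(n)=\int_0^{f(n)}\psi_k$$
on the upper hemisphere, and extend it evenly in $n_d$. Each $g_k$ is smooth on $\mathbb S$ and vanishes near $E$. Its gradient and Hessian vanish at the poles.

For $k\ge1$, let $C_k\ge8^k$ be an upper bound for:

- $\|g_k\|_{C^k}$ and the Lipschitz constant of $H_k$;
- $\|D\ell\|$, $|\nabla f|$, $|\nabla f|^{-1}$ and $\|\nabla^2f\|$ on $\{w_{k+1}\le z\le1\}$.

Choose $\tau_0\ge1$ and set
$$\tau_k=\max\{C_k,e^{\tau_{k-1}}\}^4\ \ (k\ge1),\qquad t_k=e^{-\tau_k},\qquad g=\sum_{k\ge0}t_k\,g_k.\tag{5.2}$$

Since $t_k\|g_k\|_{C^k}\le\tau_ke^{-\tau_k}$ for $k\ge1$, the series converges in $C^\infty$, and $g\to0$ in $C^\infty$ as $\tau_0\to\infty$. We take $\tau_0$ so large that $g$ is a profile in the prescribed neighborhood of $0$. It vanishes exactly on $E$, and $\nabla g$ and $\nabla^2g$ vanish on $E$ and at the poles.

On the upper hemisphere $g=\chi(f)$, where $\chi'=\sum_kt_k\psi_k$ is positive on $(0,\pi/2)$. The supports of the $\psi_k$ give
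$$\chi'=t_k\ \text{ on }[3w_{k+1},2w_k]\supset J_k,\qquad \chi'\ge t_{k-1}\ \text{ on }[3w_k,1].\tag{5.3}$$
For large $k$ they also give
$$|\nabla g|\le\sum_{j\ge k}\tau_je^{-\tau_j}\le e^{-\tau_k/2}\quad\text{on }\{|z|\le2w_k\}.\tag{5.4}$$

## 6 Proof of Theorem 3.1

### 6.1 The itinerary of a trajectory

Let $g$ be given by (5.2). Consider a solution of (4.3) that stays in $\Sigma$ for large $\tau$, and write $z_\tau,\theta_\tau$ for the latitude and longitude of $n_\tau$. Put $M=\gamma Q^{-1}$ and $\rho=r+h-1$. There is $L\ge1$ such that, for large $\tau$,
$$|\dot n+M\nabla g|\le Le^{-\tau/3},\qquad L^{-1}I\le M\le LI,\qquad \Big\|M-\frac\gamma\rho I\Big\|\le L\|\nabla^2g\|.\tag{6.1}$$

Where $g$ depends only on $z$, the vector $\partial_z$ is an eigenvector of $\nabla^2g$, because meridians are geodesics. There $M\nabla g$ is parallel to $\partial_z$, and
$$-L\chi'(|z|)-Le^{-\tau/3}\le\frac{d|z|}{d\tau}\le-L^{-1}\chi'(|z|)+Le^{-\tau/3}.\tag{6.2}$$
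This applies when $|z|\in I_k$ and when $w_1\le|z|<\pi/2$.

**Lemma 6.1.** *Every such solution satisfies one of the following.*

- (a) *$\operatorname{dist}(n_\tau,\Gamma)=O(e^{-\tau/3})$, where $\Gamma$ is the equator or a pole.*
- (b) *$z_\tau\to0$, the limit $\Theta=\lim_kH_k^{-1}(\theta_{\tau_k})$ exists, and $|\theta_{\tau_k}-H_k(\Theta)|\le e^{-\tau_k/4}$ for all large $k$.*

*Proof.* Assume that (a) fails. Below, $k$ is large in terms of $L$ and of the solution.

**Step 1: Leaving the poles.** There is an arbitrarily large $\sigma$ with $\pi/2-|z_\sigma|>6Le^{-\sigma/3}$. By (6.2), the quantity $\max\{|z|,1/2\}$ can increase by at most $3Le^{-\sigma/3}$ after time $\sigma$. So $|z|$ stays away from $\pi/2$. As $\chi'$ is bounded below on compact subsets of $[1/2,\pi/2)$, (6.2) forces $|z|\le1/2$ at some time after $\sigma$. From then on $|z|\le1$.

**Step 2: Two barriers.** For large $k$,
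$$Lt_k\tau_k+3Le^{-\tau_{k-1}/3}<w_k .$$
Integrate (6.2) across $[3w_k,4w_k]$, and across $[w_k,2w_k]$, where $\chi'=t_k$. We obtain:

- (U) If $|z|\le3w_k$ at some time after $\tau_{k-1}$, then $|z|<4w_k$ at all later times.
- (D) If $|z|\ge2w_k$ at some time in $[\tau_{k-1},\tau_k]$, then $|z|>w_k$ from that time until $\tau_k$.

**Step 3: A lower bound on the latitude.** Suppose that $|z|\le2w_k$ throughout $[\tau_{k-1},\tau_k]$ for all large $k$. Then $z_\tau\to0$, and (5.4) and (6.1) give $|\dot n|\le2Le^{-\tau/3}$. This is (a) with $\Gamma=E$, which we excluded.

So the hypothesis of (D) holds for some large $k$. Since $w_k>2w_{k+1}$, it then holds for all larger indices, by induction. In particular the trajectory eventually stays in one hemisphere, which by symmetry we take to be the upper one. For all large $k$,
$$z_\tau>w_k\quad\text{on }[\tau_{k-1},\tau_k].\tag{6.3}$$

**Step 4: An upper bound on the latitude.** During $[\tau_k/2,\tau_{k+1}]$ we have $w_{k+1}\le z\le1$. Hence $0<f\le1$, and by (6.1),
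$$\tfrac{d}{d\tau}f(n_\tau)\le-L^{-1}\chi'(f)|\nabla f|^2+LC_ke^{-\tau/3}.$$
Integration gives
$$\int_{\tau_k/2}^{\tau_{k+1}}\chi'(f)|\nabla f|^2\,d\tau\le L\big(1+3LC_ke^{-\tau_k/6}\big)\le2L.\tag{6.4}$$

If $z\ge3w_k$ throughout $[\tau_k/2,\tau_k]$, then by (5.2) and (5.3) the left side is at least
$$\tfrac12\tau_k\,t_{k-1}\,C_k^{-2}\ge\tfrac12\tau_k^{1/4}.$$
This is impossible for large $k$. By (U), it follows that $z_\tau<4w_k$ for all $\tau\ge\tau_k$. Together with (6.3), this shows that $z_\tau\to0$ and that
$$z_{\tau_k}\in I_k,\qquad z_\tau\in I_{k+1}\cup J_k\cup I_k\quad\text{for }\tau\in[\tau_k,\tau_{k+1}].\tag{6.5}$$

**Step 5: The label is almost conserved.** When $z\in I_k\cup I_{k+1}$, the vector $M\nabla g$ is parallel to $\partial_z$, so $D\ell\,M\nabla g=0$. When $z\in J_k$, we have $\nabla^2g=t_k\nabla^2f$ by (5.3). Since $D\ell\,\nabla g=0$, (6.1) gives
$$|D\ell\,M\nabla g|=\Big|D\ell\Big(M-\frac\gamma\rho I\Big)\nabla g\Big|\le LC_k^2\,t_k\,\chi'(f)|\nabla f|\le LC_k^3\,t_k\,\chi'(f)|\nabla f|^2 .$$
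By (6.4) and (6.5),
$$|\ell(n_{\tau_{k+1}})-\ell(n_{\tau_k})|\le2L^2C_k^3e^{-\tau_k}+3LC_ke^{-\tau_k/3}\le\tau_ke^{-\tau_k/3}.$$
So $\ell(n_{\tau_k})$ converges to some $\Theta\in E$, with error at most $2\tau_ke^{-\tau_k/3}$. By (5.1) and (6.5), $\ell(n_{\tau_k})=H_k^{-1}(\theta_{\tau_k})$. Applying $H_k$, whose Lipschitz constant is at most $\tau_k^{1/4}$, we obtain (b). □

### 6.2 Conclusion of the proof

By Lemma 4.2, almost every trajectory is covered by Lemma 6.1. By Lemma 4.3, alternative (a) has probability zero. So (b) holds almost surely and defines a random variable $\Theta$.

**Representation.** Fix $\theta^*\in E$ and let
$$D_k=\{n:\ |z|\le1,\ |\theta-H_k(\theta^*)|\le e^{-\tau_k/4}\}.$$
Since $\dim E\ge1$, the area of $D_k$ is $O(e^{-\tau_k/4})$. On the event $\Theta=\theta^*$, we have $n_{\tau_k}\in D_k$ for all large $k$. By Lemma 4.3 this event has probability zero. Thus $\Theta$ has no atoms.

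Since $z_\tau\to0$, we have $R(n_\tau)\to\lambda$, so $r_\tau\to\lambda$ by (4.3). By (4.1) and $N_\tau\to0$,
$$Y_\tau-\lambda\theta_\tau\to0.\tag{6.6}$$
Together with (b), this proves assertion 3.

**Trajectories.** By (6.6), $\omega(X)\subset\lambda E$. For each $H\in G$, choose $k_j\to\infty$ with $H_{k_j}\to H$ uniformly. On a single event of probability one, for all $H\in G$,
$$X_{t_{k_j}}\to\lambda H(\Theta).\tag{6.7}$$
Since $G$ is transitive, assertion 1 follows.

**Laws.** By (6.6), every weak accumulation point of the laws is carried by $\lambda E$. By (6.7), the law of $\lambda H(\Theta)$ is an accumulation point for every $H\in G$. These laws are dense by Lemma 5.1, and the set of accumulation points is closed. This proves assertion 2. □

## 7 Subanalytic supports and logarithmic rates

### 7.1 A gradient inequality for posterior moments

Compact subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$, and so is every set or function obtained from them by a first-order formula. We use three standard facts; see [9] and [4, Thm. 6.4].

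- (S1) Definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection.
- (S2) A bounded definable function on $(0,\delta)$ is given near $0$ by a convergent power series in $\varrho^{1/N}$, for some integer $N\ge1$.
- (S3) If $\psi\ge0$ is continuous and definable on a compact set and has a zero, then $\operatorname{dist}(\cdot,\{\psi=0\})\le C\psi^c$ for some $C,c>0$.

The measures need not have any tame structure, so $F$ need not be definable. We work instead with the set of all possible first and second moments. Under the hypotheses of Theorem 3.5, let $B$ be a closed ball containing the trajectory, and put
$$\Lambda_i=\operatorname{conv}\{(a,|a|^2):a\in A_i\},\qquad \mathcal K=B\times\Lambda_1\times\Lambda_2 .$$
These sets are compact, and definable by Carathéodory's theorem. For $(m_i,q_i)\in\Lambda_i$,
$$d_i(x)^2\le|x|^2-2x\cdot m_i+q_i\qquad\text{for all }x\in\mathbb R^d.\tag{7.1}$$
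For $y=(x,m_1,q_1,m_2,q_2)\in\mathcal K$, define
$$\operatorname{gap}(y)=\sum_{i=1}^2\big(|x|^2-2x\cdot m_i+q_i-d_i(x)^2\big),\qquad v(y)=2\big(x-\lambda m_1-(1-\lambda)m_2\big).$$
The set $\mathcal K_0=\{\operatorname{gap}=0\}$ is nonempty and compact.

**Lemma 7.1.** *For each $c_*\in\mathbb R$ there are $\mu\in(1/2,1)$ and $C,\delta>0$ such that*
$$|\Phi_\lambda(x)-c_*|^\mu\le C|v(y)|\qquad\text{whenever }y\in\mathcal K_0\text{ and }|\Phi_\lambda(x)-c_*|\le\delta .$$

*Proof.* We treat the levels $\Phi_\lambda=c_*+\varrho$ with $\varrho>0$. The lower levels are handled in the same way. By (S1), these levels of $\mathcal K_0$ are either all empty or all nonempty for small $\varrho$. In the second case, select definably a point $y(\varrho)$ that minimizes $|v|$ on each level. By (S2), $x(\varrho)$ and $d_i(x(\varrho))^2$ are differentiable for small $\varrho$, and $|x'(\varrho)|\le C\varrho^{-\mu}$ for some $\mu\in(1/2,1)$.

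Fix a small $\varrho$ and freeze $(m_i,q_i)$ at its value in $y(\varrho)$. Inequality (7.1) holds along the whole curve $x(\cdot)$, with equality at $\varrho$. So the derivatives of its two sides agree there:
$$\tfrac{d}{d\varrho}d_i(x(\varrho))^2=2(x-m_i)\cdot x' .$$
Summing with weights $\lambda$ and $1-\lambda$ gives $1=v(y(\varrho))\cdot x'(\varrho)\le C\varrho^{-\mu}|v(y(\varrho))|$. Since $y(\varrho)$ minimizes $|v|$ on its level, the claim follows. □

### 7.2 Proof of Theorem 3.5

**Step 1: Convergence of the energy.** Let $\mathcal F(\tau)=F(Y_\tau,e^{-\tau})$. Since $\dot Y=-\frac14\nabla F$, (2.4) and (2.5) give, for large $\tau$,
$$\dot{\mathcal F}\le-4|\dot Y|^2+Ce^{-\tau/2},\qquad |\mathcal F-\Phi_\lambda(Y_\tau)|\le Ce^{-\tau/2}.$$
As $\mathcal F$ is bounded, it has a limit $c_*$.

**Step 2: The inequality along the trajectory.** Let $y_\tau\in\mathcal K$ consist of $Y_\tau$ and the moments of the two posteriors. Then $v(y_\tau)=-4\dot Y_\tau$, and $\operatorname{gap}(y_\tau)\le Ce^{-\tau/2}$ by (2.5). By (S3), $y_\tau$ is exponentially close to $\mathcal K_0$. Apply Lemma 7.1 at a nearest point of $\mathcal K_0$. Since $v$ and $\Phi_\lambda$ are Lipschitz on $\mathcal K$, there is $\iota\in(0,1/2)$ such that, for large $\tau$,
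$$|\mathcal F-c_*|^\mu\le C\big(|\dot Y|+e^{-\iota\tau}\big).$$

**Step 3: Length and rate.** Set $\mathcal E=\mathcal F-c_*+e^{-\iota\tau}$ and $D=|\dot Y|+e^{-\iota\tau/2}$. By Step 1, $\dot{\mathcal E}\le-cD^2$ for large $\tau$. So $\mathcal E$ decreases strictly to $0$ and is positive. By Step 2 and $\mu>1/2$, we have $\mathcal E^\mu\le CD$. Consequently,
$$-\tfrac{d}{d\tau}\mathcal E^{1-\mu}\ge c\,|\dot Y|,\qquad \dot{\mathcal E}\le-c\,\mathcal E^{2\mu}.$$
Integrating both inequalities, we obtain
$$\int_\tau^\infty|\dot Y_\sigma|\,d\sigma\le C\,\mathcal E(\tau)^{1-\mu}\le C\,\tau^{-(1-\mu)/(2\mu-1)}.$$
This proves the theorem with $\kappa=(1-\mu)/(2\mu-1)$. □

### 7.3 Proof of Proposition 3.6

Take
$$g(n)=c_j\int_0^{n_d^2}y^{j-1}(1-y)\,dy,$$
with $c_j>0$ so small that $g$ is a profile. Then $g=\chi(|z|)$, where $\chi'(z)=2c_j\sin^{2j-1}\!z\,\cos^3\!z$. The gradient and Hessian of $g$ vanish on $E$ and at the poles. Estimates (6.1) hold, and (6.2) is now valid for all $0<|z|<\pi/2$.

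By Lemmas 4.2 and 4.3 and Step 1 of the proof of Lemma 6.1, almost surely $|z_\tau|\le1$ for large $\tau$. The upper bound in (6.2) then gives $z_\tau\to0$. As in (6.6), $\omega(X)\subset\lambda E$.

Put $\delta=1/(6j)$. For large $\tau$, the lower bound in (6.2) gives
$$\tfrac{d}{d\tau}|z|\ge-C|z|^{2j-1}-Le^{-\tau/3}\ge-\delta|z|-Le^{-\tau/3}.\tag{7.2}$$
By Lemma 4.3, almost surely there are arbitrarily large $\sigma$ with $|z_\sigma|>e^{-\sigma/4}$. For such a $\sigma$, taken large enough, and all $\tau\ge\sigma$,
$$e^{\delta\tau}|z_\tau|\ge e^{(\delta-1/4)\sigma}-4Le^{(\delta-1/3)\sigma}>0 .$$
Hence $|z_\tau|\ge ce^{-\delta\tau}$, and therefore $e^{-\tau/3}=O(|z_\tau|^{2j-1})$. The first inequality in (7.2) becomes $\frac{d}{d\tau}|z|\ge-C'|z|^{2j-1}$, which yields
$$|z_\tau|\ge c\,\tau^{-1/(2j-2)}.$$

Finally, (4.1) gives $Y_\tau\cdot e_d=(\lambda+o(1))z_\tau$, while $\omega(X)$ lies in the hyperplane $\{x_d=0\}$. This proves the proposition. □

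## 8 Conclusions and perspectives

For deterministic score mixing under Assumption A, the existence of a final sample depends on the supports being tame, and smoothness is not enough. Subanalytic supports guarantee convergence, though possibly at a logarithmic rate. Supports of class $C^\infty$ do not guarantee convergence even in law, and the stopping time alone can select any distribution on the set of minimizers of $\Phi_\lambda$.

Three questions are not settled here.

1. **Noise and subanalytic data.** Theorem 3.5 is proved only for $\varepsilon=0$. For $\lambda>1$, the Itô term $\varepsilon t\Delta F$ need not be small near interfaces, so the stochastic case needs a further argument.
2. **Speed of the oscillation.** How close can the length of a trajectory come to the bound of Remark 3.4, and how does this depend on the smoothness of the supports?
3. **The plane.** Our construction needs an equator of positive dimension. We do not know whether smooth closed curves in $\mathbb R^2$ can produce nonconvergence.
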